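# Which likelihoods for repeated measures remain valid under misspecification? A converse for the improved mixed model in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal trials with missed visits are usually analyzed by maximum likelihood. Wang and Du showed that one normal working model, IMMRM, estimates the treatment effect consistently under arbitrary misspecification when visits are missing completely at random. We ask which other likelihoods could take its place. We consider all regular finite-dimensional models with positive densities on a product space. We require the usual model-based confidence interval to keep its asymptotic coverage under small misspecification, for every allocation ratio and every completely random pattern of missed visits.

If this holds at every visit, each working distribution splits into independent blocks, and every block of two or more visits is either normal with an unstructured, arm-specific covariance or a saturated multinomial. Without covariates we obtain a necessary and sufficient condition. Coverage at the final visit alone already prevents a model for unbounded counts from using intermediate outcomes. If only consistency is required at every visit, dependent visits must still be normal when the densities are continuous on $\mathbb R^K$ with Gaussian-type tails, and a block of $K$ binary visits needs at least $2^K-2$ parameters per arm. Among models with coverage at every visit, infinite supports and means linear in the covariates, IMMRM has the smallest asymptotic variance.

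*Keywords: characterization, intermediate outcomes, model robustness, non-monotone missingness*

## 1 Introduction

When a participant misses the final visit of a trial, the other visits carry information about the missing outcome. A likelihood analysis uses this information without a model for missingness. If the outcome model is correct, the analysis is justified under missing at random. The difficulty is that the outcome model is chosen in advance and may be wrong.

Wang and Du (2021) studied this difficulty for the mixed model for repeated measures (MMRM). Their improved version, IMMRM, gives each arm its own regression coefficients and unstructured covariance matrix. Under missing completely at random (MCAR), it is consistent whatever the outcome distribution, and it is at least as precise as the analysis of covariance (ANCOVA) and two standard MMRMs. They also observed that a larger model is more likely to be correct, which matters under missing at random. This suggests going further, by allowing skewness, latent classes or nonlinear dependence, or by building analogous models for counts and binary outcomes. How far can one go before the protection under misspecification is lost?

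We answer this question for regular finite-dimensional models with positive densities on a product space. Call a model *robust* if its estimate stays consistent under small misspecification and MCAR, and *valid* if its model-based confidence interval also keeps its coverage. We prove the following.

1. Suppose a model is valid at the final visit and gives that outcome infinite support. Then either it treats the final outcome as independent of the other visits, or it makes that outcome and its best predictor jointly normal (Theorem 1).
2. A model that is valid at every visit is built from independent single visits, unstructured normal blocks and saturated multinomial blocks. Without covariates, the resulting conditions are also sufficient (Theorem 2).
3. For continuous densities with Gaussian-type tails, robustness at every visit already forces dependent visits to be normal. For binary outcomes it forces exponentially many parameters (Theorem 3). A sandwich variance estimator cannot remove these restrictions.
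4. Among the models in item 2 with infinite supports, and the continuous models in item 3, none with a mean linear in the covariates is more precise than IMMRM (Corollary 1).

Earlier work on trials establishes robustness for particular models. Examples are ANCOVA (Yang and Tsiatis, 2001; Wang, Ogburn and Rosenblum, 2019), canonical generalized linear models (Rosenblum and van der Laan, 2010), and linear mixed models (Wang and Du, 2021; Wang et al., 2021). Alcorta (2026) characterized the true distributions for which normal maximum likelihood is efficient under completely random dropout. We instead let the working model vary. Jansen et al. (2006) noted that discrete longitudinal data have no generally accepted counterpart of the linear mixed model, and our results give one mathematical reason.

The closest converse is that of Gourieroux, Monfort and Trognon (1984), who showed with complete data that consistency of a pseudo-likelihood indexed by its mean characterizes linear exponential families. With complete data the base density remains essentially arbitrary; see also Hoff and Wakefield (2013). We show that missed visits remove this freedom. Related classifications start from an exponential family or a prescribed conditional form (Bar-Lev et al., 1994; Arnold, Castillo and Sarabia, 2001; Darolles, Gourieroux and Jasiak, 2006; Lu and Sun, 2025). We assume neither.

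Our proofs use the efficient influence function of Robins, Rotnitzky and Zhao (1994). Placing that function in the score space is the idea behind targeted maximum likelihood (van der Laan and Rubin, 2006). We show that a robust model must contain it at every parameter value and for every missingness distribution, and we study the resulting vector fields. This use of vector fields is borrowed from the theory of finite-dimensional filters (Brockett, 1981).

Section 2 gives an example. Sections 3 and 4 define the setting and the estimators, Section 5 states the results, and Section 6 discusses them. All proofs are in the Supplementary Material.

## 2 Motivating example: a nonlinear transition

Take two visits and no covariates, and give each arm its own parameters. Write $b(y)=\tanh y$. Model $Y_1$ by the exponential family with statistics $y_1,\ y_1^2,\ b(y_1),\ y_1b(y_1),\ b(y_1)^2$ and a negative coefficient on $y_1^2$. Let
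$$Y_2\mid Y_1\sim N\{\beta_0+\beta_1Y_1+\beta_2b(Y_1),\ \sigma^2\}.$$
This model contains IMMRM.

If only the final visit can be missing, the enlargement is safe under MCAR. Lemma 1 and formula (5) below show that the estimate is consistent and its model-based variance is correct under misspecification.

Now allow a few participants to miss visit 1 and return for visit 2. When $\beta_1=0\ne\beta_2$, the predictor of $Y_2$ is bounded and nonconstant, so it is not normal. By Theorem 1 the model is not valid. Moreover, no regular model containing it is valid, whatever finite number of parameters is added.

## 3 Definitions and assumptions

### 3.1 Data generating distributions

Consider a two-arm trial with visits $[K]=\{1,\dots,K\}$, where $K\ge2$. A participant has baseline variables $X$, potential outcomes $Y(0),Y(1)\in\mathbb R^K$, treatment $A\in\{0,1\}$, and a set $M\subseteq[K]$ of attended visits. With $Y=Y(A)$, we observe $(X,A,M,Y_M)$.

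**Assumption 1.** Participants are independent and identically distributed. The variables $A$, $M$ and $(X,Y(0),Y(1))$ are mutually independent. Both $\pi_a=P(A=a)$ are positive, and $p_S=P(M=S)$ satisfies $p_{[K]}>0$.

The estimand at visit $t$ is $\Delta^*=E[Y_t(1)-Y_t(0)]$. We call $(H,\pi,p)$ the *design*, where $H$ is the law of $X$.

### 3.2 Working models

A working model is a family $f_\theta(y\mid z)$, where $z=(a,x)$ and $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^d$. The densities are positive with respect to a product measure $\nu=\nu_1\otimes\cdots\otimes\nu_K$. Each $\nu_t$ is a $\sigma$-finite measure on $\mathbb R$, not concentrated at one point. It may be continuous, discrete or mixed. We call visit $t$ *finite* if $\nu_t$ is concentrated on a finite set. The regularity conditions in Section B are assumed throughout.

Write $s_\theta=\nabla_\theta\log f_\theta$ and $\mu_t(\theta,z)=E_\theta[Y_t\mid z]$. The *blocks* of $f_\theta(\cdot\mid z)$ are the sets in the finest partition of $[K]$ into mutually independent groups of visits. For $z=(a,x)$, the *arm-specific score space* is
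$$T_\theta(z)=\{c^\top s_\theta(\cdot\mid z)+c_0:\ c_0\in\mathbb R,\ c^\top s_\theta(\cdot\mid 1-a,x')=0\text{ for all }x'\}.$$
It consists of the directions in which the model can change $\log f_\theta(\cdot\mid z)$ without changing the other arm.

IMMRM is the model $N(\alpha_a+B_ax,\Sigma_a)$ with all parameters free.

## 4 Estimators

### 4.1 Maximum likelihood

Fix a visit $t$, and let $\delta_\theta(x)=\mu_t(\theta,1,x)-\mu_t(\theta,0,x)$. The estimator is $\widehat\Delta=n^{-1}\sum_i\delta_{\widehat\theta}(X_i)$, where $\widehat\theta$ maximizes the likelihood of the observed outcomes. For IMMRM this is the estimator of Wang and Du.

Let $\psi_\theta$ be the score of the observed outcomes, and define
$$I(\theta)=E_\theta[\psi_\theta\psi_\theta^\top],\qquad \Delta(\theta)=E[\delta_\theta(X)],\qquad G=\nabla\Delta,\qquad \Psi(\theta)=E_P[\psi_\theta].$$
The model-based asymptotic variance is
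$$V_{\rm mod}(\theta)=G^\top I^{-1}G+\operatorname{Var}\delta_\theta(X).$$

If $\widehat\theta$ converges to a root $\theta^*$ of $\Psi$, standard M-estimation theory (White, 1982; van der Vaart, 1998, Chapter 5) gives $\sqrt n\{\widehat\Delta-\Delta(\theta^*)\}\to N(0,V)$. Here $V$ is the variance of
$$IF=-G^\top(D\Psi)^{-1}\psi_{\theta^*}+\delta_{\theta^*}(X)-\Delta(\theta^*).$$
We call a root a *regular limit* if $\Psi$ is differentiable there, $D\Psi$ and $I$ are nonsingular, $\Delta$ can be differentiated under the expectation, and $V$ and $V_{\rm mod}$ are finite.

### 4.2 Robust and valid models

Take $\theta\in\Theta$ and a design with finitely supported $H$ and nonsingular $I(\theta)$. Let $g(z,y)$ be bounded with $E_\theta[g\mid z]=0$, and let $P_\varepsilon$ have outcome density $f_\theta(1+\varepsilon g)$. By the implicit function theorem there is a regular limit $\theta(\varepsilon)$ near $\theta$.

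**Definition.** The model is *robust at visit $t$* if, for every such $\theta$, design and $g$, we have $\Delta(\theta(\varepsilon))=\Delta^*(P_\varepsilon)$ for all small $|\varepsilon|$. It is *valid at visit $t$* if, in addition, $V\le V_{\rm mod}$ at $\theta(\varepsilon)$ for all small $|\varepsilon|$.

Validity says that the model-based Wald interval has at least its nominal asymptotic coverage. Conservative intervals are allowed, and only distributions close to the model are considered. On the other hand, the requirement covers every allocation ratio and includes non-monotone missingness.

## 5 Main results

### 5.1 Validity at the primary endpoint

**Theorem 1.** *Assume Assumption 1 and the regularity conditions. Suppose the model is valid at visit $t$, and visit $t$ is not finite. Then, under each $f_\theta(\cdot\mid z)$, one of the following holds.*

*(a) $Y_t$ is independent of the other visits $Y_{-t}$.*

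*(b) $Y_t=m(Y_{-t})+e$, where $e$ is independent of $Y_{-t}$, and both $e$ and $m(Y_{-t})$ are nondegenerate normal variables.*

Case (b) is impossible if the working distribution of $Y_t$ lives on the integers, a half-line or a bounded interval. A valid model of that kind must satisfy (a). By (1) below, its influence function then does not involve the intermediate outcomes. The restriction is on the support of the working model; count data can still be analyzed by IMMRM.

### 5.2 Classification

**Theorem 2.** *Assume Assumption 1 and the regularity conditions. If the model is valid at every visit, then for every $\theta$ and $z$, each block $B$ of $f_\theta(\cdot\mid z)$ has one of three types.*

*(i) $B=\{t\}$, and $T_\theta(z)$ contains $y_t$ and $y_t^2$.*

*(ii) $|B|\ge2$, $Y_B$ is multivariate normal, and $T_\theta(z)$ contains every polynomial in $y_B$ of degree at most two.*

*(iii) $|B|\ge2$, all visits in $B$ are finite, and $T_\theta(z)$ contains every function of $y_B$.*

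*Conversely, suppose a model without covariates has this structure. Then $\Delta(\theta^*)=\Delta^*$ and $V=V_{\rm mod}$ at every visit, for every outcome distribution dominated by $\nu$ and every regular limit $\theta^*$. The same holds for IMMRM with covariates, without the domination requirement.*

Type (ii) means that the mean and the whole covariance matrix of the block can vary in one arm alone. The unstructured, arm-specific covariance of IMMRM is therefore forced by validity. Type (iii) is the saturated multinomial. Without covariates, the theorem also shows that conservative coverage near the model implies exact asymptotic coverage at every regular limit, under any outcome distribution dominated by $\nu$.

### 5.3 When only consistency is required

**Theorem 3.** *Assume Assumption 1 and the regularity conditions. Suppose the model is robust at every visit.*

*(a) Let $\nu$ be Lebesgue measure on $\mathbb R^K$. Suppose each $f_\theta(\cdot\mid z)$ is continuous and at most $Ce^{-c\|y\|^2}$, where $C,c>0$ may depend on $\theta$ and $z$. Then every block of two or more visits is multivariate normal.*

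*(b) Let all outcomes be binary. For every block $B$, the space $T_\theta(z)$ contains every function of $y_S$ for every $S\subsetneq B$. The model therefore has at least $2^{|B|}-2$ parameter directions specific to that arm.*

Part (a) rules out skew-normal models with dependent skewed visits and latent-class mixtures of normal trajectories. It also rules out every regular enlargement of them that satisfies the same continuity and tail conditions. Models with no moment generating function near zero, such as the multivariate $t$, fail by Lemmas 3 and 4.

Part (b) rules out random-intercept logistic and probit models with nonzero intercept variance when $K\ge3$. At a fixed $z$, these have at most $K+1$ free parameters.

### 5.4 Optimality of IMMRM

**Corollary 1.** *Consider a model that is valid at every visit and has no finite visit, or a model that satisfies the hypotheses of Theorem 3(a). Suppose there are no covariates, or the model is defined for all $x\in\mathbb R^r$ with means affine in $x$. Let $P$ satisfy Assumption 1, with outcome laws dominated by $\nu$ and with each $(X,Y(a))$ having a finite nonsingular covariance matrix. Then, at every regular limit,*
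$$\Delta(\theta^*)=\Delta^*\qquad\text{and}\qquad V\ge V^{\rm (IMMRM)}.$$

## 6 Discussion

Wang and Du compared IMMRM with three familiar estimators. Within the class studied here, it is also the end of the search. A model that is valid at every visit, has infinite supports and links all visits must be an unstructured normal model with a separate covariance in each arm. Only its dependence on baseline covariates remains to be chosen. Using nonlinear information from intermediate outcomes with the same protection requires leaving this class, for example through augmented weighting, a targeting step, or a model whose dimension grows with $n$.

Intermittent missingness is essential, as Section 2 shows, but its amount is not. The proofs of necessity use only missingness distributions arbitrarily close to complete data. The theorems do not quantify the bias or loss of coverage, which may be small in a given trial.

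The classification of models that are robust but not valid is incomplete. Theorem 3 does not cover continuous tails between exponential and Gaussian, or discrete outcomes with more than two values. For counts, robust dependent models exist. The negative multinomial, with arm-specific parameters and no covariates, has affine regressions and is robust by Lemma 1, although Theorem 1 shows that it is not valid.

---

# Supplementary Material

## A Notation

For fixed $\theta$ and $z$, let $\Pi_S$ denote conditional expectation given $Y_S$ under $f_\theta(\cdot\mid z)$. Let $\mathcal F_S$ be the measurable functions of $y_S$. Functions that agree $\nu$-almost everywhere are identified. To *tilt* a law by $u$ is to multiply it by $e^u$ and normalize.

The operator $\mathcal I=\sum_Sp_S\Pi_S$ on $L^2$ is self-adjoint and bounded below by $p_{[K]}$, so it is invertible. For visit $t$, put
$$h=\mathcal I^{-1}(y_t-\mu_t),\qquad \omega=\sum_Sp_S(\Pi_Sh)^2,\qquad q=\mathcal I^{-1}(\omega-E_\theta[\omega\mid z]),$$
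where $q$ is defined when $\omega\in L^2$. Finally, let $\zeta_a=(2a-1)/\pi_a$ and $\tilde\delta=\delta_\theta(x)-\Delta(\theta)$.

## B Regularity conditions

Smooth means infinitely differentiable. Conditions (1)–(3) hold for each $z$.

1. The map $\theta\mapsto\log f_\theta(y\mid z)$ is smooth for every $y$.
2. $Y$ and $s_\theta$ have finite second moments, $E_\theta s_\theta=0$, and the marginal score of $Y_S$ is $s_{\theta,S}=\Pi_Ss_\theta$. Each $\mu_t$ is smooth, with $\nabla\mu_t=E_\theta[Y_ts_\theta]$.
3. For bounded $g$, the expectations $E_\theta[g]$, $E_\theta[g\,s_{\theta',S}]$ and $E_\theta[g\,s_{\theta',S}s_{\theta',S}^\top]$ are smooth in $(\theta,\theta')$ near $\theta'=\theta$. At $\theta'=\theta$, we have $\partial_{\theta'}E_\theta[s_{\theta',S}]=-E_\theta[s_{\theta,S}s_{\theta,S}^\top]$.
4. For each $\theta$, the complete-data information is nonsingular under some finitely supported $H$.

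## C Lemmas

**Lemma 1.** *Fix $t,\pi,p$. Suppose that for each $\theta$ there is a vector $c(\theta)$ with $c^\top s_\theta=\zeta_ah$ for all $z$. Let the outcome laws under $P$ be dominated by $\nu$. At every regular limit, $\Delta(\theta^*)=\Delta^*$ and*
$$IF=\zeta_A\Pi_Mh+\delta_{\theta^*}(X)-\Delta^*,\tag{1}$$
$$V-V_{\rm mod}=E_PR_{\theta^*}-E_{\theta^*}R_{\theta^*},\qquad R_\theta=\zeta_a^2\omega+2\zeta_a\tilde\delta\,(y_t-\mu_t).\tag{2}$$
*If also $\zeta_a^2q+2\zeta_a\tilde\delta h=e^\top s_{\theta^*}$ for some vector $e$ and all $z$, then $V=V_{\rm mod}$.*

*Proof.* We have $c^\top\psi_\theta=\zeta_A\Pi_Mh$, and the average of $\Pi_Mh$ over $M$ is $y_t-\mu_t$. Hence $Ic=G$. Applied with a finitely supported $H$, this shows that $c$ is smooth. It also gives $G^\top I^{-1}G=c^\top Ic=E_\theta R_\theta$.

Taking expectations under $P$ gives $c(\theta)^\top\Psi(\theta)=\Delta^*-\Delta(\theta)$, which proves consistency. Differentiating at the root gives $c^\top D\Psi=-G^\top$, which proves (1). Squaring (1) gives (2).

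Under the last hypothesis, $R_{\theta^*}-E_{\theta^*}[R_{\theta^*}\mid z]=\mathcal I(e^\top s_{\theta^*})$. Its expectation under $P$ is $e^\top\Psi(\theta^*)=0$. ∎

**Lemma 2.** *If the model is robust at $t$, then for each $p$ and each arm $j$ there is a smooth $c:\Theta\to\mathbb R^d$ with $c^\top s_\theta=1\{a=j\}h$ for all $z$. If it is valid at $t$, then $\omega\in L^2$ and the same holds with $q$ in place of $h$.*

*Proof.* Fix a design as in Section 4.2. Implicit differentiation gives
$$\theta'(0)=I^{-1}E_\theta[g\,\mathcal Is_\theta].$$
Also, $\Delta^*(P_\varepsilon)=\Delta(\theta)+\varepsilon E_\theta[g\zeta_AY_t]$. With $c=I^{-1}G$, robustness therefore implies
$$E_\theta\big[g\{\mathcal I(c^\top s_\theta)-\zeta_A(Y_t-\mu_t)\}\big]=0$$
for all $g$. Thus $c^\top s_\theta=\zeta_ah$ on the support of $H$.

Two allocation ratios give linearly independent vectors $(\zeta_0,\zeta_1)$, so a linear combination isolates arm $j$. Since the information is nonsingular, the resulting identity determines its coefficient vector. That vector is therefore unchanged when any further $x$ is added to the support of $H$. The identity thus holds for all $x$, and the locally defined smooth solutions agree.

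Now assume validity. By (2), the function
$$\varepsilon\mapsto E_{P_\varepsilon}R_{\theta(\varepsilon)}-E_{\theta(\varepsilon)}R_{\theta(\varepsilon)}$$
has a local maximum at zero. It is smooth by condition (3), because $R_\theta$ is a combination of marginal scores and their products with smooth coefficients. Its derivative vanishes at zero, so $E_\theta[gR_\theta]=b^\top\theta'(0)$ for a smooth vector $b(\theta)$ that does not depend on $g$.

With $e=I^{-1}b$, this gives $R_\theta-E_\theta[R_\theta\mid z]=\mathcal I(e^\top s_\theta)$. Hence $\omega\in L^2$ and
$$e^\top s_\theta=\zeta_a^2q+2\zeta_a\tilde\delta h.$$
The functions $\zeta_0^2,\zeta_1^2,\zeta_0,\zeta_1$ of $\pi_1$ are linearly independent. Combining four allocation ratios isolates $1\{a=j\}q$. The extension to all $x$ is as before. ∎

From now on we fix $z$ and omit it. A *field* is a family $\xi_\theta=c(\theta)^\top s_\theta+c_0(\theta)$, defined on an open set of parameters, where $c$ is smooth and $c^\top s_\theta$ vanishes in the other arm. Thus $\xi_\theta\in T_\theta$. Fields can be added and multiplied by smooth functions of $\theta$.

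Let $\Phi_r$ be the local flow of $\dot\theta=c(\theta)$. It leaves the other arm unchanged, and
$$\log f_{\Phi_r\theta}=\log f_\theta+\int_0^r\xi_{\Phi_\rho\theta}\,d\rho+\text{constant}.\tag{3}$$
Null sets cause no difficulty here. By condition (1), identities along a flow can be imposed at rational times and extended by continuity, and derivatives can be taken along sequences.

**Lemma 3.** *Let $\xi$ be a field with flow $\Phi_r$, and let $|r|$ be small.*

*(a) If $\xi_\theta=u$ does not depend on $\theta$, then $\Phi_r$ tilts $f_\theta$ by $ru$, and $T_{\Phi_r\theta}=T_\theta$. For every field $\eta$, the family $\theta\mapsto\eta_{\Phi_r\theta}$ is a field whose coefficient vector is smooth in $(r,\theta)$.*

*(b) If every $\xi_\theta$ lies in $\mathcal F_S$, the flow preserves the conditional law given $Y_S$, and $T_{\Phi_r\theta}+\mathcal F_S=T_\theta+\mathcal F_S$.*

*Proof.* The statements about densities follow from (3). Differentiate (3) in $\theta$ along a vector $v$. The difference
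$$(D\Phi_r\,v)^\top s_{\Phi_r\theta}-v^\top s_\theta\tag{4}$$
is constant in case (a), belongs to $\mathcal F_S$ in case (b), and is zero in the other arm. Since $D\Phi_r$ is invertible, the statements about $T_\theta$ follow. In (a), the required coefficient vector is $(D\Phi_r)^{-1}c_\eta(\Phi_r\theta)$. ∎

**Lemma 4.** *Let $S$ be nonempty with $t\notin S$. Let $\kappa_n$ be the $n$th conditional cumulant of $Y_t$ given $Y_S$, and put $m=\kappa_1$.*

*(a) If the model is robust at $t$, then $y_t$ and all $\kappa_n$ are fields, and $\Pi_{\{t\}}\kappa_n\in T_\theta$.*

*(b) If it is valid at $t$, then $y_t^2$, $m^2$ and all $y_t\kappa_n$ are also fields.*

*Proof.* With complete data, $h=y_t-\mu_t$ and $q=h^2-E_\theta h^2$. Lemma 2 then gives the fields $y_t$ and $y_t^2$.

Next put probability $\lambda$ on $[K]$ and $1-\lambda$ on $S$. Write $e=y_t-m$ and $\tilde m=m-\mu_t$. Since $\mathcal I^{-1}=\Pi_S+\lambda^{-1}(1-\Pi_S)$,
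$$h=\frac e\lambda+\tilde m,\qquad q=\frac{e^2-\kappa_2}{\lambda^2}+\frac{2e\tilde m+\kappa_2}{\lambda}+\tilde m^2+\text{constant}.\tag{5}$$
Varying $\lambda$ shows that $m$ is a field. Let $m_\beta$ be its value after tilting by $\beta y_t$. By Lemma 3(a), $m_\beta$ and its derivatives at $\beta=0$ are fields. These derivatives are the higher cumulants.

Under validity, (5) shows that $\tilde m^2$ and $2e\tilde m+\kappa_2$ are fields. Hence so are $m^2$ and $y_tm$. Differentiating $y_tm_\beta$ gives $y_t\kappa_n$.

Finally, give $[K]$, $S$ and $\{t\}$ probabilities proportional to $1,a,b$. Then
$$(1+a\Pi_S+b\Pi_{\{t\}})^{-1}y_t\in T_\theta.$$
The coefficient of $ab$ in its Neumann series is $m+\Pi_{\{t\}}m$, so $\Pi_{\{t\}}m\in T_\theta$. Tilting by $\beta y_t$ changes neither $\Pi_{\{t\}}$ nor $T_\theta$. Thus $\Pi_{\{t\}}$ maps the span of the $m_\beta$ into $T_\theta$. This span is finite-dimensional, so it contains every $\kappa_n$. ∎

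By Lemma 3(b), the flows of $\sum_nc_n\kappa_n$ and of $m^2$ leave all $\kappa_n$ unchanged. These flows are therefore exact tilts.

The next lemma is where normality enters.

**Lemma 5.** *(a) Let $\mathcal Q$ be a set of nondegenerate laws on $\mathbb R$. Let $F_Q(\beta,\tau)$ be the mean of $Q$ tilted by $\beta y-\tau y^2$. Suppose the $F_Q$ span a finite-dimensional space on some open rectangle in $\mathbb R\times(0,\infty)$. Then all but finitely many members of $\mathcal Q$ are normal, and the normal members have finitely many variances.*

*(b) Let the members of $\mathcal Q$ be supported on one finite set. Let $F_Q(\beta)$ be the mean after tilting by $\beta y$. If the $F_Q$ span a finite-dimensional space on an open interval, then $\mathcal Q$ is finite.*

*Proof.* Let $\mathcal E$ be the complex span of the $F_Q$. We use two facts.

First, a product of nonzero analytic functions on a connected domain is nonzero. By compactness of unit spheres, $\|FF'\|\ge c\|F\|\|F'\|$ on any fixed finite-dimensional spaces of such functions.

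Second, a bounded linear functional on a complex algebraic set takes finitely many values. Indeed, its image is finite or cofinite in $\mathbb C$ by Chevalley's theorem.

(a) The function $\phi=\int e^{\beta y-\tau y^2}dQ$ satisfies $\phi_\tau=-\phi_{\beta\beta}$. As in the Hopf–Cole transformation, $F=\phi_\beta/\phi$ satisfies Burgers' equation
$$F_\tau+F_{\beta\beta}+2FF_\beta=0.\tag{6}$$
The solutions of (6) in $\mathcal E$ form a complex algebraic set. On this set,
$$2c\|F\|\|F_\beta\|\le\|F_\tau+F_{\beta\beta}\|\le C\|F\|.$$
The linear map $F\mapsto F_\beta$ is therefore bounded there, so it takes finitely many values.

Suppose distinct laws $Q,Q'$ give the same $F_\beta$. Then $D=F_Q-F_{Q'}$ depends only on $\tau$. It is not identically zero, by uniqueness of Laplace transforms. Subtracting the two equations (6) gives $D'+2DF_\beta=0$. At a value of $\tau$ with $D\ne0$, the function $F_\beta$ is thus constant in $\beta$. Both tilted laws have quadratic cumulant generating functions, so they are normal with the same variance. Undoing the tilt shows the same for $Q$ and $Q'$. This proves (a).

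(b) Let the support lie in $\{u_1,\dots,u_n\}$. The moment generating function satisfies $\prod_i(\partial_\beta-u_i)\phi=0$. Dividing by $\phi$ expresses $F^n$ as a polynomial of total degree less than $n$ in $F$ and its derivatives. Every solution in $\mathcal E$ satisfies $c\|F\|^n\le C(1+\|F\|)^{n-1}$. The solutions form a bounded complex algebraic set, which is finite. Finally, $F_Q$ determines $Q$. ∎

For finite outcomes, identify a positive law $g$ on $\prod_{t\in B}\mathcal Y_t$ with $\log g$ modulo constants. A function $\xi(g)$ of $y_B$ that depends analytically on $g$ is then an analytic vector field. Given a family of such fields, let $L(g)$ be the span of the constants and the values at $g$ of the Lie algebra that they generate.

**Lemma 6.** *Suppose $|B|\ge2$ and $B$ is a single block of $g_0$.*

*(a) Take the fields $y_t$, $y_t^2$, $\Pi_Sy_t$, $y_t\Pi_Sy_t$ and $q$, for all $t$, all $S\not\ni t$ and all $p$. Then $L(g_0)=\mathcal F_B$.*

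*(b) For binary outcomes, take only $y_t$ and $\Pi_Sy_t$. Then $L(g_0)\supseteq\mathcal F_S$ for every $S\subsetneq B$.*

*Proof.* By Nagano's theorem (Nagano, 1966; Sussmann, 1973), $g_0$ lies on a connected immersed analytic manifold $\mathcal O$ whose tangent space at each $g$ is $L(g)$ modulo constants. Put $\mathcal C=\bigcap_{g\in\mathcal O}L(g)$. We first record three facts.

**(F1)** *If $u\in L(g)$ on a nonempty open subset of $\mathcal O$, then $u\in\mathcal C$.* This is analytic continuation.

**(F2)** *If an analytic field $\xi$ is tangent to $\mathcal O$, then $\xi(ge^u)\in L(g)$ for all $g\in\mathcal O$ and $u\in\mathcal C$.* Small translations by $\mathcal C$ preserve $\mathcal O$ locally, and so preserve its tangent spaces. This proves the claim for small $u$. Analyticity extends it to all $u\in\mathcal C$, and limits of such functions also lie in $L(g)$.

**(F3)** *Let $a<a'$ be adjacent points of $\mathcal Y_t$, and let $t\notin S$. Let $\rho(y_S)$ be the conditional log odds of $a'$ against $a$ given $Y_S$, under a tilt of $g\in\mathcal O$ by an element of $\mathcal C$. Then $L(g)$ contains every function $v$ of $\rho$, and in case (a) it also contains $y_tv$. The same holds if $\rho$ conditions in addition on fixed values of the remaining visits.*

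To prove (F3), tilt by $\beta y_t-\tau(y_t-a)(y_t-a')$ and let $\tau\to\infty$. Then
$$\Pi_Sy_t\to a+(a'-a)\operatorname{expit}\{\rho+(a'-a)\beta\}.$$
Distinct real translates of the logistic function are linearly independent, because their poles differ. As $\beta$ varies, these limits and the constants therefore span all functions of $\rho$. Now apply (F2). Conditioning on $y_r=y_r^0$ is the limit of tilting by $-\tau(y_r-y_r^0)^2$.

Write $s\sim t$ if $\log g$ has a nonzero mixed difference in $(y_s,y_t)$ at some $g\in\mathcal O$. The same then holds on a dense open subset of $\mathcal O$. This graph is connected, since $B$ is a block of $g_0$.

*Part (a), step 1: $s\sim t$ implies $\mathcal F_{\{t\}}+y_s\mathcal F_{\{t\}}\subseteq\mathcal C$.* For suitable $g$, adjacent $a,a'$ and fixed values of the other visits, $\rho(y_s)$ is nonconstant. Choose $g$ to maximize its number of values. Its level sets are then constant near $g$. By (F3) and (F1), $y_t1_D(y_s)\in\mathcal C$ for a nonempty proper subset $D$ of $\mathcal Y_s$.

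Choose adjacent points of $\mathcal Y_s$ with exactly one in $D$. At any $g\in\mathcal O$, tilting by $\lambda y_t1_D(y_s)$ adds $\pm\lambda y_t$ to their log odds. For large $\lambda$ these log odds are injective in $y_t$, and (F3) gives the claim.

*Step 2: the graph is complete.* Suppose $r\sim s\sim t$ with $r\ne t$. Choose two support points at each of these visits. Let the affine map $\ell$ send the pair at $r$ to the pair at $s$, and let $\ell'$ send the pair at $s$ to the pair at $t$. By step 1,
$$-\lambda\{y_s-\ell(y_r)\}^2-\lambda\{y_t-\ell'(y_s)\}^2\in\mathcal C.$$
Under this tilt, $\Pi_{\{r\}}y_t$ is nonconstant for large $\lambda$. By (F2), $L(g)$ contains $y_tv(y_r)$ with $v$ nonconstant. Hence $r\sim t$.

*Step 3: $\mathcal F_{B\setminus t}+y_t\mathcal F_{B\setminus t}\subseteq\mathcal C$ for every $t$.* Choose functions $v_s$ so that $\sum_{s\ne t}v_s(y_s)$ is injective. Its product with $y_t$ lies in $\mathcal C$. Tilting by a large multiple of that product makes $\rho(y_{B\setminus t})$ injective. Apply (F3).

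*Step 4: the remaining interactions.* Fix $s\ne t$, and write $\Pi=\Pi_{B\setminus t}$, $\Pi'=\Pi_{B\setminus s}$ and $m=\Pi y_t$. Give $B$, $B\setminus t$ and $B\setminus s$ probabilities proportional to $1,a,b$, with $a,b>0$. Up to scale and an added constant, $h$ is the solution of
$$h_0=y_t-a\Pi h_0-b\Pi'h_0.$$
By step 3, $q$ is a nonzero multiple of $h_0^2$ modulo $\mathcal C$, and $h_0^2\equiv2ab\,(\Pi h_0)(\Pi'h_0)$. So this product lies in $L(g)$. As $b\to0$,
$$\Pi h_0\to\frac m{1+a},\qquad \Pi'h_0\to y_t-\frac a{1+a}\Pi'm.$$
Since $y_tm\in\mathcal C$, we obtain $m\,\Pi'm\in L(g)$ on $\mathcal O$. Fact (F2) now applies to this field.

Let $w$ denote the visits other than $s,t$. Fix a value $w_0$ and distinct points $i,i'\in\mathcal Y_s$. Tilt by $y_t\lambda(y_s)$. For $\lambda$ in a nonempty open subset of $\mathcal F_{\{s\}}$, we have $m(i,w_0)\ne m(i',w_0)$, and the log odds $\rho(y_t)$ of $i'$ against $i$ at $w_0$ are injective.

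Tilt further by functions of $(y_s,w)$ supported on $w=w_0$. This leaves $m$ unchanged, and changes $\Pi'm$ only on that slice. Concentrating the slice on $\{i,i'\}$ makes $\Pi'm$ converge there to
$$m(i,w_0)+\{m(i',w_0)-m(i,w_0)\}\operatorname{expit}\{\rho(y_t)+\beta\},$$
for any chosen $\beta$. Subtract the limit as $\beta\to-\infty$ and take spans. It follows that
$$1\{w=w_0\}\,m(y_s,w_0)\,v(y_t)\in L(g)\quad\text{for every }v.$$
Each $m(j,w_0)$ is a strictly increasing continuous function of $\lambda(j)$ alone. The vectors $m(\cdot,w_0)$ therefore fill an open set and span $\mathcal F_{\{s\}}$. This proves (a).

*Part (b).* The case $|B|=2$ is immediate. Otherwise, suppose $s\sim t\sim r$ with $s\ne r$. Take $g$ in the dense open set where both interactions are present. Let $\rho(y_s,y_r)$ be the log odds of $Y_t$ given these two visits, after a linear tilt of the remaining visits.

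Concentrating the remaining visits shows that $\rho$ depends on $y_s$ for some tilt, and likewise on $y_r$. By analyticity, it depends on both for some tilt. Either $\rho$ has a nonzero mixed difference, or it is additive with two nonzero slopes and $\rho^2$ has one. By (F3) and (F1), $y_sy_r\in\mathcal C$. In particular $s\sim r$.

The graph is thus complete. Every pair has a common neighbor, so all products $y_sy_r$ lie in $\mathcal C$. The argument of step 3 gives $\mathcal F_{B\setminus t}\subseteq\mathcal C$. ∎

## D Proofs

### D.1 Proof of Theorem 1

Write $y$ for $y_t$ and $w$ for $y_{-t}$. Let $Q_w$ be the conditional law of $Y_t$ given $w$, and use Lemma 4 with $S=[K]\setminus t$.

*Step 1: finitely many shapes.* By Lemmas 3(a) and 4, the function $w\mapsto F_{Q_w}(\beta,\tau)$ belongs to $T_\theta$ for small $(\beta,\tau)$. Use a countable dense set of $(\beta,\tau)$ and discard a null set of $w$. The kernel $F_{Q_w}(\beta,\tau)$ then has finite rank, so the functions $F_{Q_w}$ span a finite-dimensional space.

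Say that two laws have the same *shape* if they are translates. By Lemma 5(a), the $Q_w$ have finitely many shapes, and all but finitely many of these laws are normal. Discard shapes of probability zero.

*Step 2: conditioning in the other direction.* Let $u$ be a finite linear combination of the $\kappa_n$. After tilting by $\alpha u$, the conditional mean of $u$ given $y$ belongs to the score space at the new parameter, by Lemma 4(a). By Lemma 3(b), it belongs to
$$(T_\theta+\mathcal F_S)\cap\mathcal F_{\{t\}}.$$
This space is finite-dimensional, because $\mathcal F_S\cap\mathcal F_{\{t\}}$ contains only constants.

If $u$ takes finitely many values, Lemma 5(b) shows that its conditional law given $y$ takes finitely many values, outside a null set. For $u=m$ we may also tilt by $m^2$, so Lemma 5(a) applies to the conditional laws of $m$ given $y$. Both statements hold at every parameter.

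*Step 3: excluding finite partitions.* We rule out two cases.

- There are at least two shapes. Partition the values of $w$ by shape. The laws have moment generating functions near zero, so some finite sum $u=\sum_{n\ge2}c_n\kappa_n$ takes distinct values on the cells.
- There is one shape and, up to null sets, a finite number of translates greater than one. Partition by translate, and put $u=\kappa_1$.

In either case there are finitely many cells, each of positive probability, and $u$ has distinct values $u_i$ on them.

Follow the field $yu$. By (3), its flow tilts the joint law by $b(w,r)y$. The function $b$ solves $\partial_rb=U_w(b)$ with $b(w,0)=0$, where $U_w(b)$ is the value of $u$ for $Q_w$ tilted by $by$. The function $U_w$ is analytic near zero and depends only on the cell. Hence $b(w,r)=b_i(r)$ on cell $i$, with $b_i'(0)=u_i$.

For small $r>0$, the $b_i(r)$ are distinct and the new values of $u$ still separate the cells. By step 2, the odds of cell 1 against cell 2 given $y$ take finitely many values, both before and after the flow. The ratio of these two odds is $\exp[\{b_1(r)-b_2(r)\}y]$. So $y$ takes finitely many values, contrary to the hypothesis.

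*Step 4: conclusion.* There is therefore one shape, with either one translate or infinitely many. One translate gives (a). With infinitely many, step 1 shows that $Q_w=N(m(w),\sigma^2)$.

Let $\Lambda$ be the law of $m$, which is nondegenerate. The conditional law of $m$ given $y$ is proportional to
$$\exp\{ym/\sigma^2-m^2/(2\sigma^2)\}\,d\Lambda(m).$$
These laws are distinct for distinct $y$. By step 2, one of them is normal. Undoing the quadratic tilt shows that $\Lambda$ is normal, which gives (b). ∎

### D.2 Proof of Theorem 2

*Factorization.* Let $F$ be the set of finite visits. Let $N$ be the set of other visits that are not independent of the rest. All remaining visits factor out as single blocks.

By Theorem 1, each $Y_t$ with $t\in N$ is conditionally normal with a constant variance $\sigma_t^2$. Use Lebesgue measure for these coordinates and fix $y_F$. Then
$$\log f(y_N\mid y_F)+\sum_{t\in N}\frac{y_t^2}{2\sigma_t^2}\tag{7}$$
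is affine in each coordinate separately, so it is almost everywhere a multi-affine polynomial. Suppose its degree is at least three. Its leading homogeneous part is nonzero and averages to zero over $\{-1,1\}^N$, so it is positive on an open cone. This contradicts integrability. Thus $Y_N$ given $y_F$ is normal, with some mean $\mu(y_F)$ and covariance $\Sigma(y_F)$.

Theorem 1 also says that $Y_t$ is marginally normal for $t\in N$. Finite normal mixtures are identifiable (Teicher, 1963), so $\mu_t(y_F)$ is constant. Tilting by $\beta y_s$, for $s\in N$, stays in the model and does not change $N$. It replaces this mean by $\mu_t+\beta\Sigma_{ts}(y_F)$, which must again be constant. Hence $Y_N$ is normal and independent of $Y_F$.

*Single and normal blocks.* Lemma 4 gives the fields $y_t$ and $y_t^2$, which proves (i).

Let $s\ne t$ belong to a normal block with precision matrix $\Omega$. Tilting by squares replaces $\Omega$ by $\Omega+D$, for any small diagonal $D$, and leaves $T_\theta$ unchanged.

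The entry $(\Omega+D)^{-1}_{st}$ is a rational function of $D$ that is not identically zero. To see this, take a shortest path from $s$ to $t$ in the graph of $\Omega$, and send the diagonal entries off the path to infinity. The limit is the corner entry of the inverse of a tridiagonal matrix with nonzero off-diagonal entries, which is nonzero.

So $Y_s$ and $Y_t$ are correlated for some small $D$. The field $y_t\Pi_{\{s\}}y_t$ then gives $y_sy_t\in T_\theta$. This proves (ii).

*Finite blocks.* At every parameter, $Y_F$ is independent of the other visits. Let $g_\theta$ be its law. By Lemmas 2 and 4, each generator $\xi$ in Lemma 6(a), taken on $F$, gives a field $\xi(g_\theta)$.

Brackets have the same property. Suppose vector fields $c,c'$ on $\Theta$ act on $\log f_\theta$ as $\xi(g_\theta),\xi'(g_\theta)$ modulo constants. By the chain rule, $[c,c']$ acts as $[\xi,\xi'](g_\theta)$, and it acts as zero in the other arm.

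For a block $B\subseteq F$, the generators with $t\in B$ preserve the factorization between $B$ and $F\setminus B$, and act on the law of $Y_B$ alone. Hence $T_\theta$ contains the space $L$ of Lemma 6 for that block. This proves (iii).

*Converse.* Let $t$ lie in block $B$. For types (i) and (ii), every $\Pi_S$ preserves the affine functions of $y_B$ and the polynomials in $y_B$ of degree at most two. For type (iii), every $\Pi_S$ preserves $\mathcal F_B$. The injective operator $\mathcal I$ is a bijection on each of these finite-dimensional spaces. Thus $h,q\in T_\theta$ in each arm. Without covariates $\tilde\delta=0$, and Lemma 1 applies.

For IMMRM, $h$ is linear and $q$ is a centered quadratic form in $y-\alpha_a-B_ax$, with coefficients that do not depend on $x$. Also, $\tilde\delta$ is affine in $x$. Thus $\zeta_ah$ and $\zeta_a\tilde\delta h$ are scores for the mean parameters, and $\zeta_a^2q$ is a score for the covariances. These identities hold at every $y$, so the proof of Lemma 1 needs no domination. ∎

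### D.3 Proof of Theorem 3

Part (b) follows from Lemma 4(a), Lemma 6(b) and the bracket argument in D.2. The functions of proper subsets of $B$ span a space of dimension $2^{|B|}-1$, including the constants. We now prove (a).

*Step 1: conditional laws differ by normal factors.* Let $\phi_w(\beta)$ be the moment generating function of $Y_t$ given $Y_{-t}=w$. By the tail bound it is entire, continuous in $w$, and satisfies $|\phi_w(\beta)|\le C_we^{|\beta|^2/(4c)}$.

For small real $\beta$, the function $w\mapsto\phi_w'(\beta)/\phi_w(\beta)$ belongs to $T_\theta$. Hence there are finitely many points $w_l$ and continuous functions $a_l$ such that
$$\phi_w'/\phi_w=\sum_la_l(w)\,\phi_{w_l}'/\phi_{w_l}.$$
This identity extends meromorphically to $\mathbb C$. Taking residues shows that the multiplicity of any given zero is continuous in $w$. Being an integer, it is constant. Hadamard's factorization theorem gives
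$$\phi_w(\beta)/\phi_{w'}(\beta)=\exp\big[\{\kappa_1(w)-\kappa_1(w')\}\beta+\{\kappa_2(w)-\kappa_2(w')\}\beta^2/2\big].\tag{8}$$
Fix $w'$. The upper bound on $\phi_w$ and Jensen's lower bound on $\phi_{w'}$ give $\kappa_2(w)\le\kappa_2(w')+1/(2c)$. Thus the conditional variance is bounded.

*Step 2: conditional variances are constant.* Fix $s\ne t$ and the values of all other visits. In the rest of this proof, write $x=y_t$ and $y=y_s$. Let $g_x$ be the conditional density of $y$, and let $v(y)$ be the conditional variance of $x$. If $g_x$ does not depend on $x$, then $v$ is constant. Suppose it does depend on $x$.

Tilting by $\tau v$ stays in the model for small $\tau$. Apply (8) to visit $s$ at the tilted parameter. The difference
$$\log\int e^{\beta y+\tau v}g_x\,dy-\log\int e^{\beta y+\tau v}g_{x'}\,dy$$
is a quadratic in $\beta$. It differs from its value at $\tau=0$ by at most $2|\tau|\sup v$. It therefore has the form $a(\tau)+b\beta+\gamma\beta^2/2$, with $b$ and $\gamma$ free of $\tau$. Order $x,x'$ so that $\gamma\ge0$. Then
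$$g_xe^{\tau v}=e^{a(\tau)}\,N(b,\gamma)*(g_{x'}e^{\tau v}).\tag{9}$$

Suppose $\gamma>0$ for some pair. Given $y$, let $Y'$ have density proportional to $g_{x'}(y')\exp\{-(y-y'-b)^2/(2\gamma)\}$. By (9), the moment generating function of $v(Y')-v(y)$ does not depend on $y$. Neither does the upper endpoint of its support, which is $\sup v-v(y)$. So $v$ is constant.

If $\gamma=0$ for all pairs, (9) shows that $v(y)-v(y-b)$ is constant. That constant is zero because $v$ is bounded. The shifts $b$ fill a nondegenerate interval, so $v$ is again constant.

This holds for every $s$. By (8), at every parameter the full conditional laws of each visit are translates of one another.

*Step 3: the conditional laws are normal.* Keep a pair that is conditionally dependent at the fixed values of the other visits. Write its conditional densities as $g\{y-m(x)\}$ and $k\{x-n(y)\}$. The functions $m,n$ are continuous and nonconstant, and we take $n$ to be the conditional mean of $x$. Shift $g$ so that zero is interior to the range of $m$.

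Tilting by $\tau n$ stays in the model, so the conditional laws of $y$ remain translates. For small $b$, the function
$$\log\int e^{\beta y+\tau n(y+b)}g(y)\,dy-\log\int e^{\beta y+\tau n(y)}g(y)\,dy$$
is therefore affine in $\beta$. Put $D_bn=n(\cdot+b)-n$. Differentiating at $\tau=0$ and inverting the transform gives, in the sense of distributions,
$$(D_bn)\,g=a_0(b)g+a_1(b)g'.$$

If $a_1$ vanishes near zero, then $n$ has constant increments and is affine. Otherwise $\chi=g'/g$ is continuous, every small increment $D_bn$ lies in $\operatorname{span}(1,\chi)$, and the coefficient of $\chi$ is nonzero for arbitrarily small $b$. The identity
$$D_{b'}D_bn=D_{b+b'}n-D_bn-D_{b'}n$$
shows that this span is translation invariant. A finite-dimensional translation-invariant space of continuous functions is the solution space of a linear differential equation with constant coefficients (Anselone and Korevaar, 1964). Thus $\chi$ is affine, or is a constant plus a multiple of $e^{\lambda y}$. In the second case $\log g=O(|y|)$ in one tail, contrary to the tail bound. So $g$ is normal.

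We have shown that $g$ is normal or $n$ is affine. By symmetry, $k$ is normal or $m$ is affine. Two cases remain.

- If $n$ is affine and $k$ is normal, then $\log(g_x/g_{x'})$ is affine in $y$. All small increments of $\log g$ are affine, so $\log g$ is quadratic.
- If both $m$ and $n$ are affine, put $e=Y_s-m(Y_t)$, which is conditionally independent of $Y_t$. The variables $Y_s$ and $Y_t-n(Y_s)$ are independent affine forms in $(Y_t,e)$, and both involve $e$. The Darmois–Skitovich theorem says that a variable entering two independent linear forms of independent variables is normal (Kagan, Linnik and Rao, 1973). So $e$ is normal.

Thus every visit that is not independent of the rest is conditionally normal with constant variance. The argument following (7) shows that these visits are jointly normal. ∎

### D.4 Proof of Corollary 1

Apply Lemma 2 with complete data. For a vector $c$ that does not depend on $x$,
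$$\operatorname{Cov}_\theta(Y_s,Y_t\mid j,x)=E_\theta[Y_s\,c^\top s_\theta\mid j,x]=c^\top\nabla\mu_s(\theta,j,x).$$
The working covariance is therefore affine in $x$. It is positive semidefinite on all of $\mathbb R^r$, so it is constant.

By Theorem 2 or Theorem 3(a), every block is normal or a single visit. Hence $\Pi_Sh$ is linear in $y_S-\mu_S$, with coefficients that do not depend on $x$. Lemmas 1 and 2 give consistency, and show that $IF$ is affine in $(X,Y_M)$ for each value of $(A,M)$.

Let $IF_0$ be the influence function of IMMRM. By Wang and Du (2021, Supplementary Material), it is (1) evaluated at the normal linear model that matches the first two moments of $P$. Averaged over $(A,M)$, both $IF$ and $IF_0$ equal $Y_t(1)-Y_t(0)-\Delta^*$. So $D=IF-IF_0$ has conditional mean zero given $(X,Y(0),Y(1))$.

The value of $E[D\,IF_0]$ depends only on the first two moments of each $(X,Y(a))$. We may therefore compute it with these vectors normal, and with $Y(0)$ and $Y(1)$ independent given $X$. Let $h_a$ be the function $h$ of that normal model in arm $a$, evaluated at $Y(a)$, and put
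$$\eta=\zeta_0h_0+\zeta_1h_1+\delta(X)-\Delta^*.$$
Then $IF_0=E[\eta\mid X,A,M,Y_M]$. Since $D$ is a function of the observed data, $E[D\,IF_0]=E[D\eta]=0$. Therefore
$$V=V^{\rm(IMMRM)}+E[D^2].\qquad∎$$

## References

Alcorta, P. (2026). Generalized variance and optimal prediction. arXiv:2612.20676.

Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15.

Arnold, B. C., Castillo, E. and Sarabia, J. M. (2001). Conditionally specified distributions: an introduction. *Statist. Sci.* 16.

Bar-Lev, S. K., Bshouty, D., Enis, P., Letac, G., Lu, I. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. *J. Theoret. Probab.* 7.

Brockett, R. W. (1981). Nonlinear systems and nonlinear estimation theory. In *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*. Reidel.

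Darolles, S., Gourieroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. *J. Time Ser. Anal.* 27.

Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* 52.

Hoff, P. and Wakefield, J. (2013). Bayesian sandwich posteriors for pseudo-true parameters. *J. Statist. Plann. Inference* 143.

Jansen, I., Beunckens, C., Molenberghs, G., Verbeke, G. and Mallinckrodt, C. (2006). Analyzing incomplete discrete longitudinal clinical trial data. *Statist. Sci.* 21.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lu, Y. and Sun, W. (2025). Linear type conditional specifications for multivariate count variables. arXiv:2502.20227.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.

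Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Rosenblum, M. and van der Laan, M. J. (2010). Simple, efficient estimators of treatment effects in randomized trials using generalized linear models to leverage baseline variables. *Int. J. Biostat.* 6.

Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *Int. J. Biostat.* 2.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B. and Du, Y. (2021). Improving the mixed model for repeated measures to robustly increase precision in randomized trials. arXiv:2110.09645.

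Wang, B., Harhay, M. O., et al. (2021). On the mixed-model analysis of covariance in cluster-randomized trials. arXiv:2112.00832.

Wang, B., Ogburn, E. L. and Rosenblum, M. (2019). Analysis of covariance in randomized trials: more precision and valid confidence intervals, without model assumptions. *Biometrics* 75.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50.

Yang, L. and Tsiatis, A. A. (2001). Efficiency study of estimators for a treatment effect in a pretest–posttest trial. *Amer. Statist.* 55.
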